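# A Rotation of the Driving Noise and Continuous Sample Path Constructions

Claude

*Autonomous unpublished manuscript*

**Abstract** The solution of a multidimensional stochastic differential equation is in general not a continuous function of its driving Brownian path, the basic obstruction being Lévy's area. We show that an adapted rotation of the noise removes this obstruction. Consider any non-explosive equation with real-analytic diffusion coefficient and smooth drift. From a Brownian motion $B$ we construct a Brownian motion $W$ of the same filtration, equal to $B$ with probability as close to one as desired. On a set of full Wiener measure, $W$, its Lévy area and the solution driven by $W$ are continuous functions of $B$ in the uniform norm. No ellipticity or commutativity is assumed. One rotation serves for countably many equations, and hence for all iterated integrals. It follows that a.s. finitely many layered Brownian bridges enclose the diffusion path to any tolerance. We do not obtain a rate.

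**Keywords** Itô map · Lévy area · Layered Brownian bridge · Co-adapted coupling

**AMS 2020 Subject Classification** 60H10 · 60L20 · 65C30

## 1 Introduction

This paper asks which diffusions can be constructed from finite information about the position and range of a Brownian path. We consider the Stratonovich equation in $\mathbf R^N$

$$dX_t=\alpha(X_t)\,dt+\sum_{i=1}^d\sigma_i(X_t)\circ dW^i_t,\qquad X_0=x_0,\quad t\in[0,1],\tag{1}$$

with $d\ge2$, under the following conditions.

(C₀) The coefficients are smooth and the solution does not explode.

(C₁) Near each point there is an $s\ge3$ such that every Lie bracket of $\sigma_1,\dots,\sigma_d$ of length $s+1$ is a combination, with smooth coefficients, of brackets of lengths $3,\dots,s$.

Condition (C₁) holds for all real-analytic $\sigma_i$, because the ring of analytic germs is Noetherian. It also holds for smooth fields whose brackets of length at least three span $\mathbf R^N$ everywhere.

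The layered Brownian bridge of Beskos, Papaspiliopoulos and Roberts (2008) encloses a Brownian path between known bounds, which can be refined indefinitely (Beskos, Peluchetti and Roberts 2012). To pass such bounds on to $X$, one needs $X$ to be continuous in the Brownian path for the uniform norm. This is so when the $\sigma_i$ commute (Doss 1977; Sussmann 1978). It fails already for Lévy's area, which is essentially unbounded on every uniform ball, and changing the norm does not help (Lyons 1991).

The established remedy is to enlarge the input. Yamato (1979) adds iterated integrals in the nilpotent case. Rough path theory adds the area and strengthens the topology (Lyons 1998). This is how Blanchet, Chen and Dong (2017) obtain enclosures, on which the exact sampler of Blanchet and Zhang (2020) is built. Blanchet, Jin and Liu (2026) sample finite-dimensional laws of uniformly elliptic diffusions at finite expected cost by a parametrix method.

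We keep the input and the uniform norm, and use instead the freedom to drive Eq. 1 by $W=\int O\,dB$, where $O$ is predictable and orthogonal. These are exactly the bicausal transformations of Wiener measure (Cont and Lim 2024). Our main result is that, under (C₀) and (C₁), a suitable $O$ makes $X$ continuous in $B$ on a set of full measure.

Rotations have been used before. Cruzeiro, Malliavin and Thalmaier (2004) use them to remove the area from a Milstein scheme for elliptic equations. Ben Arous, Cranston and Kendall (1995) and Kendall (2007) use them to couple Lévy areas. Flint and Lyons (2015) avoid the area by a coupling in law. These works give error estimates in mean or in law, or successful couplings. Continuity requires a bound that holds with conditional probability one, whatever $B$ does inside its layers. Our main device is a barrier along which the rotation turns through a full circle, slowly, over many spatial scales.

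The paper is organised as follows. Section 2 states the result and reduces it to a fixed tolerance. Section 3 builds the barrier. Section 4 treats Lévy's area, and Section 5 the general equation. Section 6 discusses limitations.

## 2 The Continuous Factorisation

Let $B$ be a $d$-dimensional Brownian motion. A *gauge* is a predictable process $O$ of orthogonal matrices in the filtration of $B$. It defines the Brownian motion $W=\int O\,dB$.

Put $x\wedge y=xy^\top-yx^\top$. On antisymmetric matrices use $\langle\lambda,z\rangle=\sum_{i<j}\lambda_{ij}z_{ij}$, so that $\langle\lambda,x\wedge y\rangle=x^\top\lambda y$. Let $\mathbb G=\mathbf R^d\times so(d)$ be the group with product

$$(e,z)(e',z')=(e+e',\,z+z'+\tfrac12e\wedge e').$$

We write $\mathbf W=(W,\frac12\int W\wedge dW)$, and similarly $\mathbf B$.

**Theorem 1** *Assume (C₀) and (C₁), and let $\delta>0$. There is a gauge with $P[W=B]\ge1-\delta$, and a Borel set $\Omega_0$ of full Wiener measure, such that $B\mapsto(\mathbf W,X)$ is continuous on $\Omega_0$ for the uniform norms. One gauge can be chosen for any countable family of equations that satisfy (C₀) and have real-analytic $\sigma_i$.*

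The iterated integrals of $W$ solve polynomial equations, so all of them can be included.

Let $\mathcal L_n$ be generated by the values of $B$ at the times $k2^{-n}$ and by the layers of the coordinate bridges between these times, with layer spacing $2^{-n/2}$.

**Corollary 1** *For this gauge there are $\mathcal L_n$-measurable paths $X^n$ and numbers $\delta_n\in[0,\infty]$ such that a.s. $\sup_t|X_t-X^n_t|\le\delta_n$ and $\delta_n\to0$.*

*Proof* Select $X^n$ measurably from the support of the conditional law of $X$ given $\mathcal L_n$, and let $\delta_n$ be the diameter of that support. The conditional law of $B$ is carried by the paths of $\Omega_0$ with the same values and layers. These sets shrink uniformly to $B$. □

### 2.1 The General Scheme

We prove two continuity statements and compose them. Each concerns an *input* path $\beta$ and an *output* path $\pi^O$:

- (A) $\beta=B$ and $\pi^O=\mathbf W$;
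- (B) $\beta=\mathbf B$ and $\pi^O=(\mathbf W,X)$.

Inputs and outputs range over all continuous paths with the given initial value. We write $\|\cdot\|_t$ and $\mathrm{dist}_t$ for the uniform norm and distance on $[0,t]$.

If $K$ is a compact subset of an open set $\mathcal G$ of paths, there is a $\gamma>0$ such that every path with $\mathrm{dist}_t(\cdot,K)\le3\gamma$ agrees on $[0,t]$ with a member of $\mathcal G$. We call $\gamma$ a *margin*.

**Definition 1** A *rule* is a family of Borel statements $S_t(\pi,\beta)$, $t\in[0,1]$, with the following properties.

1. $S_t$ depends only on the paths up to time $t$, it implies $S_s$ for $s<t$, and $S_0$ is true.
2. For some open set $\Omega'$ of inputs of full measure, the set $\{(t,\pi,\beta):S_t\text{ holds},\ \beta\in\Omega'\}$ is open.
3. For every gauge $O$ and stopping time $T\le1$ there is a gauge $O'$, equal to $O$ up to $T$, such that a.s. $S_T(\pi^O,\beta)$ implies $S_1(\pi^{O'},\beta)$.

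**Definition 2** A *$\delta$-guard* consists of a rule $S$ and two continuous non-anticipating maps of the input: an output path $\bar\pi(\beta)$, and a continuous non-decreasing real path $\Delta(\beta)$ with $\Delta_0=0$. We require that

$$S_t\text{ and }\Delta_t\le2\ \Longrightarrow\ \|\pi-\bar\pi\|_t\le\delta,\qquad P[\Delta_1<1,\ S_1(\pi^I,\beta)]\ge1-\delta .$$

Thus a guard can force the output to stay near $\bar\pi$ unless the input is visibly atypical, and it rarely has to intervene.

**Proposition 1** *Suppose that $\delta$-guards exist for all $\delta>0$. Then for every $\delta>0$ there is a gauge with $P[W=B]\ge1-\delta$ for which $\pi^O$ is a continuous function of $\beta$ on a set of full measure. The same holds for a sequence of outputs with guards, each a subvector of the next.*

*Proof* A *step gauge* is constant on the intervals of a deterministic grid and takes finitely many values, each on a finite union of rectangles in finitely many past values of $B$. It is locally constant on an open set of full measure.

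Every gauge $O$ is an $L^2(dt\times P)$ limit of step gauges $Q$ with $\limsup P[Q\not\equiv I]\le P[O\not\equiv I]$. To see this, average $O$ over the preceding grid interval, round to a finite net containing $I$, and approximate the resulting events by rectangles. By the usual stability of Itô equations, $L^2$ convergence of gauges gives uniform convergence of outputs in probability.

Let $\varepsilon_m=2^{-m}\delta/5$. We construct rules $S^m$ and gauges $O^m$ such that $S^m_1(\pi^{O^m},\beta)$ holds a.s. We start with the trivial rule and $O^0=I$.

At stage $m$, take a compact set $K$ in the interior of $\{S^{m-1}_1\}$ which contains $(\pi^{O^{m-1}},\beta)$ with probability at least $1-\varepsilon_m$. Let $\gamma$ be a margin. Take a step gauge $Q$ with

$$P[\|\pi^Q-\pi^{O^{m-1}}\|_1>\gamma/4]\le\varepsilon_m,\qquad P[Q\not\equiv I]\le P[O^{m-1}\not\equiv I]+\varepsilon_m .$$

The Brownian motion $\int Q\,dB$ generates the same filtration as $B$. Its input path $\tilde\beta$ is a non-anticipating function of $\beta$, continuous on an open set of full measure. Take a $\delta_m$-guard $(S,\bar\pi,\Delta)$ with $\delta_m<\min(\gamma/4,\varepsilon_m)$, and put

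$$\bar\pi^m=\bar\pi(\tilde\beta),\qquad \Delta^m_t=\max\{\Delta_t(\tilde\beta),\ \mathrm{dist}_t((\bar\pi^m,\beta),K)/\gamma\}.$$

Let $S^m_t$ state that $S^{m-1}_t$ holds, and that $S_s(\pi,\tilde\beta)$ holds at every $s\le t$ with $\Delta^m_s\le1$.

Properties 1 and 2 are inherited. For property 3, if $\Delta^m_T>1$ we use the continuation supplied by $S^{m-1}$. Otherwise we use the one supplied by $S$, until $\Delta^m$ reaches $2$ or time ends. Up to that moment $(\pi,\beta)$ is within $2\gamma+\delta_m$ of $K$. Hence $S^{m-1}$ still holds, and its continuation can take over.

With probability at least $1-3\varepsilon_m$, both $\Delta^m_1<1$ and $S^m_1(\pi^Q,\beta)$ hold. Choose a compact set in the interior of $\{S^m_1\}$ that contains $(\pi^Q,\beta)$ with probability at least $1-4\varepsilon_m$. Follow $Q$ until the running distance to this set reaches its margin, and then apply property 3. This defines $O^m$, and $P[O^m\not\equiv I]\le5\sum_{j\le m}\varepsilon_j\le\delta$.

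On $\{\Delta^m_1<1\}$ we have $\|\pi^{O^j}-\bar\pi^m\|_1\le\delta_m$ a.s. for every $j\ge m$. By the Borel–Cantelli lemma the outputs converge a.s. The Brownian motions $\int O^m\,dB$ therefore converge in $L^2$, and by Itô's isometry $O^m$ converges to a gauge $O$. It satisfies $P[W=B]\ge1-\delta$ and

$$\|\pi^O-\bar\pi^m\|_1\le\delta_m\quad\text{a.s. on }\{\Delta^m_1<1\}.$$

Almost every input is, for all large $m$, an interior point of this event and a continuity point of $\bar\pi^m$. This gives the continuity. For a sequence of outputs, use the $m$th output at stage $m$. □

Our guards all have the same form. We specify a time grid, a finite-dimensional *state* depending continuously on the paths, and an open set of *safe* states for each closed step. We also specify an open set $\mathcal G$ of *good* inputs, of high probability. We then take a compact $K\subset\mathcal G$ of nearly the same probability, with margin $\gamma$, and set $\Delta_t=\mathrm{dist}_t(\beta,K)/\gamma$. The statement $S_t$ is that the state is safe at all $s\le t$ with $\Delta_s\le2$.

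Properties 1 and 2 are then automatic once the initial state is safe. For property 3 it suffices to keep a safe state safe for as long as the input is the beginning of a good one.

## 3 Some Auxiliary Results

### 3.1 Null Functions

Suppose that a state solves

$$dx=\sum_iL_i\circ dW^i+\sum_iR_i\circ dB^i+L_0\,d\tau$$

with smooth vector fields. Write $L\Psi=(L_i\Psi)_{i=1}^d$, and likewise $R\Psi$. Itô's formula gives

$$d\Psi=(O^\top L\Psi+R\Psi)\cdot dB+\mathcal A_O\Psi\,d\tau,\qquad \mathcal A_O=L_0+\tfrac12\sum_i\Big(\sum_jO_{ji}L_j+R_i\Big)^2,$$

where $O$ is treated as a constant in $\mathcal A_O$.

We call $\Psi$ *null* if $|L\Psi|=|R\Psi|\ne0$. An orthogonal matrix $O$ is *admissible* at a point if $O^\top L\Psi+R\Psi=0$ and $\mathcal A_O\Psi<0$ there. Cancelling the martingale part in this way is the standard device of stochastic target problems (Soner and Touzi 2002).

We shall often use the following fact. For two nearby vectors of equal non-zero length, the planar rotation taking one to the other depends smoothly on them. Its distance from $I$ is of the order of their relative distance.

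**Lemma 1** *Let $\Psi$ be null near a compact set $K$ and have an admissible matrix at each point of $K$. For all small $\ell>0$ the following holds. From any stopping time at which the state is in $K$, some gauge keeps $\Psi$ non-increasing until the state has moved a distance $\ell$.*

*Proof* By the fact above, an admissible matrix extends to a smooth admissible feedback on a neighbourhood. Take a finite subcover, with $\ell$ below its Lebesgue number, and solve the feedback equation. □

Successive applications of the lemma cannot accumulate in finite time, since the state is continuous.

The next lemma corrects a nearly null function. Assume that the coordinates include $b\in\mathbf R^d$, with $L_ib=0$ and $R_ib^j=\delta_{ij}$. We write $|\cdot|_2$ for the pointwise size of a function and its first two derivatives.

**Lemma 2** *Let $K\subset\{b=0\}$ be compact, $\varphi$ a smooth function, $\xi$ a smooth unit vector function, and $\Lambda_*\ge2$. Suppose that $L_i,R_i,\xi,d\varphi$ and their derivatives up to order six are bounded by $\Lambda_*$ within distance $1/\Lambda_*$ of $K$. Suppose that on $K$*

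$$|R\varphi|\ge1/\Lambda_*,\qquad-\xi\cdot R\varphi\ge|R\varphi|/2 .$$

*Put $\mu=|L\varphi|-|R\varphi|$. There are constants $C<C'$, depending only on the dimensions, with the following property. If $|\mu|\le\Lambda_*^{-C'}$ on $K$, then within distance $\Lambda_*^{-C'}$ of $K$ there is a smooth null function $\Psi=\varphi+q$ with*

$$|q|\le\Lambda_*^C\,|b|\sup|\mu|,\qquad|q|_2\le\Lambda_*^C\sup|\mu|_2 .$$

*The suprema are over a curve of length at most $\Lambda_*^C|b|$ that starts at the point in question and is tangent to the span of the $L_i,R_i$.*

*Proof* On $\Sigma=\{b\cdot\xi=0\}$ prescribe $\Psi=\varphi$ and $d\Psi=d\varphi+s\,d(b\cdot\xi)$. The quantity $|L\Psi|-|R\Psi|$ equals $\mu$ at $s=0$, and its $s$-derivative is at least $1/4$ near $K$ for small $s$. It therefore has a unique small root, and the Cauchy problem for $|L\Psi|=|R\Psi|$ is non-characteristic.

The method of characteristics solves this problem (Evans 2010, Section 3.2). Finding the root, running the characteristic flow and inverting that flow each cost a fixed power of $\Lambda_*$. So $\Psi$ exists on the stated neighbourhood, and its derivatives of orders one to four are bounded by a fixed power of $\Lambda_*$.

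Finally, $q$ vanishes on $\Sigma$ and solves

$$\frac{L\Psi+L\varphi}{|L\Psi|+|L\varphi|}\cdot Lq-\frac{R\Psi+R\varphi}{|R\Psi|+|R\varphi|}\cdot Rq=-\mu .$$

The vector field on the left is uniformly transversal to $\Sigma$. Integrating along its flow, and differentiating the integral twice, gives the bounds. □

### 3.2 A Barrier on $\mathbb G$

Fix $\varepsilon\in(0,1)$. For small $\eta>0$ put

$$\Lambda=(\log1/\eta)^3,\qquad\Gamma=\eta^{-2/3}.$$

Constants $c,C$ do not depend on $\eta$, and all statements are for sufficiently small $\eta$.

Let $\iota_i$ be the standard basis of $\mathbf R^d$. The offset $\mathbf B^{-1}g_0\mathbf W$ between two enhanced paths is driven by

$$L_i=(\iota_i,\tfrac12e\wedge\iota_i),\qquad R_i=(-\iota_i,\tfrac12e\wedge\iota_i).$$

For a function $V(e,z)$ put $p=\nabla_eV$, $\lambda=\nabla_zV$ and $a=-\frac12\lambda e$. Then $LV=p+a$ and $RV=-p+a$, and

$$(\mathcal A_O-L_0)V=\tfrac12\langle\lambda,O-O^\top\rangle+\tfrac12\sum_iD^2V[t_i,t_i],\qquad t_i=\big((O-I)\iota_i,\ \tfrac12e\wedge(O+I)\iota_i\big).\tag{2}$$

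Suppose that $V(Qe,QzQ^\top)=V(e,z)$ for all rotations $Q$. Differentiating along $Q=\exp(s\lambda)$ gives $p\cdot\lambda e=0$, because $\langle\lambda,[\lambda,z]\rangle=0$. Thus every invariant function satisfies $|LV|=|RV|$.

We first choose a radial profile. With $\varepsilon_1=\varepsilon/(4d)$, let

$$f(x)=\varepsilon_1\Big(\frac{x^2\log x}2-\frac{x^2-1}4\Big)+\nu(x^8+x^{-8}-2),\qquad F(x)=\frac{f'(x)}x=\varepsilon_1\log x+8\nu(x^6-x^{-10}).$$

Then $f\ge f(1)=0$. We fix $\nu>0$ so small that

$$0<xF'(x)\le2\varepsilon_1(1+F(x)^2),\qquad x>0.\tag{3}$$

This is possible. We have $xF'=\varepsilon_1+8\nu(6x^6+10x^{-10})$, and the two terms of $F$ have the same sign. For $|\log x|\ge3/\varepsilon_1^2$ the second term of $xF'$ is therefore at most $11F^2/(4\varepsilon_1|\log x|)\le\varepsilon_1F^2$. On the remaining compact set it is at most $\varepsilon_1$ for small $\nu$.

Next put

$$G(s)=\sqrt\Lambda\sum_\pm\log\big(1+e^{(\pm s-\Lambda)/\sqrt\Lambda}\big),\qquad\text{so that}\quad|G'|\le1,\quad0\le G''\le\frac{|G'|+2e^{-\sqrt\Lambda}}{\sqrt\Lambda}.$$

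Consider the matrices $z=\sum_{1\le j\le d/2}(j\Gamma+s_j)J_j$ with $|s_j|<\Gamma/4$, where the $J_j$ are quarter turns in mutually orthogonal planes. They form an open set. Let $\Pi_j(z)$ project on the $j$th plane and $\Pi_0(z)$ on $\ker z$. With $\rho_j=|\Pi_je|$, define the invariant function

$$V(e,z)=\sum_jG(s_j)+\sum_jf(\rho_j)+|\Pi_0e|^8,$$

and put $V=\infty$ elsewhere. The set $\{V\le8\Lambda\}$ is compact, and on it each derivative of $V$ is bounded by a power of $\Lambda$.

Fix $g_0=(e_0,z_0)$ with $s_j=0$, $\rho_j=1$ and $\Pi_0e_0=0$. Write $\langle x\rangle=(1+|x|^2)^{1/2}$. Choose a smooth drift $L_0=-(u,v)$, supported in $\{V<7\Lambda\}$, with $|u|\le\eta^{6/5}$ and $|v|\le2\varepsilon$, such that

$$(u,v)=\Big(\eta^{5/4}p,\ \frac{2\varepsilon\lambda}{(|\lambda|^2+\eta^4)^{1/2}}\Big)\ \text{ if }\Lambda\le V\le6\Lambda,\qquad(u,v)=\Big(0,\ \frac{\varepsilon(z-z_0)}{\langle z-z_0\rangle}\Big)\ \text{ if }V\le\Lambda/2 .$$

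**Proposition 2** *On $\{\Lambda\le V\le6\Lambda\}$ the function $V$ is null, $|LV|\ge1/\Lambda$, and there is an admissible matrix at every point.*

*Proof* Put $\lambda_j=G'(s_j)$ and $\lambda^\circ=\sum\lambda_jJ_j$. We have $\nabla s_j=J_j$, $D^2s_j=O(\Gamma^{-1})$ and $D^k\Pi_j=O(\Gamma^{-k})$. The projections are constant in the directions $J_j$, so $|\lambda^\circ|\le|\lambda|$. Hence

$$\rho_j\ge c\Lambda^{-1/8},\qquad|e|\le C\Lambda^{1/8},\qquad|D_e^2V|\le C\Lambda^{5/4},$$

$$|\lambda-\lambda^\circ|+|D_eD_zV|\le\Lambda^C\Gamma^{-1},\qquad|D_z^2V|\le C\Lambda^{-1/2}|\lambda|+\Lambda^C\Gamma^{-2}.$$

Also $|LV|^2=|p|^2+|a|^2$ and

$$L_0V\le-\eta^{5/4}|p|^2-2\varepsilon|\lambda|+2\varepsilon\eta^2.\tag{4}$$

One of the $d$ non-trivial terms of $V$ is at least $\Lambda/d$.

*Case 1: it is not a $G$-term.* Then $|p|\ge c\Lambda^{7/8}$. Let $O^\top$ be the planar rotation taking $p+a$ to $p-a$, so that $|O-I|\le C|\lambda|\Lambda^{-3/4}$. The right side of Eq. 2 is at most $C\Lambda^{-1/4}|\lambda|+\Lambda^C\eta^{4/3}$. By Eq. 4, $O$ is admissible.

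*Case 2: it is a $G$-term.* Then some $|\lambda_j|\ge1/2$, so $|\lambda|\ge1/2$ and $|a|\ge c\Lambda^{-1/8}$. Identify the $j$th plane with $\mathbf C$ through $J_j$, and put $\zeta_j=F(\rho_j)+i\lambda_j/2$. Let $O_0$ act on this plane as $\bar\zeta_j/\zeta_j$. Let it be the identity on $\ker z$ and on planes with $\zeta_j=0$. Then

$$O_0^\top(p-\tfrac12\lambda^\circ e)=p+\tfrac12\lambda^\circ e .$$

Hence some $O$ within $\Lambda^C\Gamma^{-1}$ of $O_0$ satisfies $O^\top LV+RV=0$.

Up to an error $o(1)$, we may evaluate Eq. 2 with $O_0$, $\lambda^\circ$ and $D_e^2V$ alone. A plane with $\zeta_j\ne0$ contributes

$$-\frac{F\lambda_j^2}{|\zeta_j|^2}+\frac{\lambda_j^2}{2|\zeta_j|^2}\,(2F+\rho_jF')=\frac{\lambda_j^2\,\rho_jF'}{2(F^2+\lambda_j^2/4)}\le4\varepsilon_1,\tag{5}$$

by Eq. 3. Therefore $\mathcal A_OV\le\varepsilon/2-\varepsilon+o(1)<0$. □

The cancellation in Eq. 5 is the key point. Only the change of the rotation angle per logarithmic scale of $\rho_j$ contributes to the drift. The angle can therefore pass through a full circle at small cost.

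### 3.3 The Offset Process

A hat denotes Brownian rescaling: positions are divided by $\eta$, and areas and time by $\eta^2$. The new time is $\tau\in[0,\eta^{-2}]$.

Let $\mathbf Y$ be a continuous $\mathbb G$-valued path with first component $B$. Define

$$g=\hat{\mathbf Y}^{-1}\,\mathbf c\,\hat{\mathbf W},\qquad\mathbf c_0=g_0,\qquad\dot{\mathbf c}=\big(-u,\ -v-\tfrac12(\hat B+\hat W)\wedge u\big),\tag{6}$$

with $u,v$ evaluated at $g$. This is an ordinary differential equation, so $g$ is a continuous function of $(\mathbf Y,\mathbf W)$. When $\mathbf Y=\mathbf B$, the process $g$ is driven by the fields $L_i,R_i,L_0$ of Section 3.2.

**Lemma 3** *Fix $M_0$.*

*(a) If $|B|\le M_0$ and $V(g)<6\Lambda$ up to time $t$, then $\|\mathbf W-\mathbf Y\|_t\le3\varepsilon$.*

*(b) If $\mathbf W=\mathbf Y=\mathbf B$, then $V(g)<\Lambda/2$ throughout, with probability tending to one as $\eta\to0$.*

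*Proof* (a) In the original units $g$ is $o(1)$. Integrating Eq. 6 shows that the first component of $\mathbf c$ is then $O(\eta^{1/5})$ and the second is at most $2\varepsilon+o(1)$. Now use $\mathbf W=\mathbf c^{-1}\mathbf Yg$.

(b) Until $|z-z_0|$ reaches $\Lambda/2$, we have $e=e_0$, $V<\Lambda/2$ and $dz=e_0\wedge d\hat B-v\,d\tau$. For small $c>0$ the drift of $\exp(c\langle z-z_0\rangle)$ is bounded above. So this level is reached with probability at most $C\eta^{-2}e^{-c\Lambda/2}$. □

## 4 Lévy's Area

**Theorem 2** *In setting (A), $\delta$-guards exist for every $\delta>0$.*

*Proof* Take $\varepsilon=\delta/3$, $M_0$ large and then $\eta$ small. These stay fixed, and constants in this proof may depend on them. Divide rescaled time into steps of length $n^{-2}$, grouped in blocks of $n$ steps. We shall let $n\to\infty$.

Let $\bar\pi_t=\mathbf Y_t$ consist of $B_t$ and the area of the polygon through the preceding grid values and $B_t$. Let $b$ be the increment of $\hat B$ in the current step. Let $Z$ be the trace-free part of $\sum bb^\top$, summed over the completed steps of the current block. The state is $(g,b,Z)$. Its fields are those of Section 3.2, except that $R_i$ acquires the terms $\frac12(b\wedge\iota_i)\,\partial_z+\partial_{b^i}$.

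The first of these terms spoils the null property at order $|b|$. To repair it, put

$$\xi=-\frac{RV}{|RV|}\bigg|_{b=0},\qquad\Xi(g)=-\tfrac14(\lambda\xi\xi^\top+\xi\xi^\top\lambda^\top),\qquad\varphi=V+\mathrm{tr}\,\Xi(Z+bb^\top).$$

Since $\lambda$ is antisymmetric, $\mathrm{tr}\,\Xi=0$. Up to errors $O(|Z|+|b|^2)$,

$$L\varphi=p+a,\qquad R\varphi=-p+a+\tfrac12\lambda^\top b+2\Xi b .$$

The vector $\frac12\lambda^\top b+2\Xi b$ is orthogonal to $\xi$. Hence $|L\varphi|-|R\varphi|=O(|Z|+|b|^2)$.

Apply Lemma 2 on $\{2\Lambda\le V\le5\Lambda,\ b=0,\ Z=0\}$. It gives a null function $\Psi=\varphi+q$, independent of $n$, with

$$|q|\le C|b|\,(|Z|+|b|^2).$$

At $b=0$, $Z=0$ we have $\mathcal A_O\Psi=\mathcal A_OV$, the right side being that of Section 3.2. Indeed $q$ vanishes there to third order in $(g,b)$, $\Xi$ is trace-free, and $\iota_i\wedge\iota_i=0$. By Proposition 2 and compactness, $\Psi$ has admissible matrices for all small $b$ and $Z$.

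Call an input good if $|B|<M_0$, $|b|<n^{-0.9}$ and $|Z|<n^{-1.4}$ throughout, including the values at the ends of steps and blocks. Within a block, $Z$ is a sum of at most $n$ independent centred terms of size $n^{-2}$. Gaussian tails and Burkholder's inequality show that the last two conditions hold with probability tending to one.

At the end of a step $\varphi$ does not jump, so $\Psi$ jumps by $O(n^{-2.3})$. At the end of a block it jumps by a further $O(n^{-1.4})$. Let $\kappa_k$ be the sum of these bounds before step $k$. Then $\kappa_k=O(n^{-0.3})$. For large $n$ we have $\kappa_k\le1$ and $|\Psi-V|\le1$.

Declare a state safe in step $k$ if

$$V<3\Lambda,\qquad\text{or}\qquad2\Lambda<V<5\Lambda\ \text{ and }\ \Psi<4\Lambda+\kappa_k .$$

To keep it safe, use $O=I$ while $V<3\Lambda$, and apply Lemma 1 whenever $V\ge3\Lambda$. Safety passes from one step to the next by the choice of $\kappa_k$.

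Lemma 3(a) gives the required accuracy. Since $\mathbf Y\to\mathbf B$ in probability as $n\to\infty$, Lemma 3(b) shows that the identity gauge is safe with high probability. □

## 5 The General Equation

We now work in setting (B), with $\mathbf Y=\mathbf B$. The uniform norm gives no control on the variation of $\mathbf B$, so third-order terms can still accumulate without bound inside one time step. We shall arrange that they can do so only by driving $V$ down. Once $V$ is small, we confine the state for the rest of the step.

Fix a ball $\mathbb B\subset\mathbf R^N$, and cut off the coefficients outside a neighbourhood of its closure. Within a step, let $\theta$ be the elapsed rescaled time. Let $\mathbf w$ and $\mathbf b$ be the group increments of $\hat{\mathbf W}$ and $\hat{\mathbf B}$, and let $b$ be the first component of $\mathbf b$.

The pair $x=(\mathbf w,X)$ has drift $(0,\eta^2\alpha)$. It is driven by $\hat W$ through the fields $L_i\oplus\eta\sigma_i$, which we again call $L_i$.

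### 5.1 A Trap

By (C₁), induction on the length and a partition of unity, there is one $s$ such that, near the closure of $\mathbb B$, all longer brackets are smooth combinations of those of lengths $3,\dots,s$.

Let $\mathfrak n$ be the free nilpotent Lie algebra of step $s$ on $d$ generators. Take a graded basis, indexed by $I$, which begins with the generators and their brackets for $i<j$. Let $L_I$ be the corresponding brackets of the $L_i$. For $y\in\mathfrak n$ and $\varrho\le1$ put

$$\Theta_y=\exp\Big(\sum_Iy_I\varrho^{|I|}L_I\Big).$$

**Lemma 4** *There is a constant $C_0$ such that the following holds for small $\eta$, for $r\le1/C_0$ and $\varrho=C_0r$. In the range $0\le\theta\le r^2$, $|b|<r$, $X^\circ\in\mathbb B$, there is an open set $\mathcal T$ of points $(\theta,b,y,x^\circ)$, with $x^\circ=(\mathbf w^\circ,X^\circ)$, which has these properties.*

*(a) $\mathcal T$ contains all points with $y=0$, and $|y|\le C_0$ on $\mathcal T$.*

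*(b) Suppose that at a stopping time $x=\Theta_y(x^\circ)$ with $(\theta,b,y,x^\circ)\in\mathcal T$. Then some gauge maintains such a representation within the stated range, with $\mathbf w^\circ$ constant and $\dot X^\circ=\eta^2\alpha(X^\circ)+O(\eta^3)$.*

*Proof* We first lift the fields to $\mathfrak n$, in the manner of Rothschild and Stein (1976). The brackets of the fields $\varrho^{|I|}L_I$ are combinations of these same fields. For total length at most $s$, the coefficients are the structure constants of $\mathfrak n$. For greater length they are $O(\eta)$, with all derivatives.

By the variational equation for the flow,

$$\partial_{y_J}\Theta_y(x^\circ)=\sum_Km_{KJ}(1)\,\varrho^{|K|}L_K(\Theta_y(x^\circ)),\qquad m'=I-\mathrm{ad}(t)\,m,\quad m(0)=0 .$$

Here $\mathrm{ad}(t)$ is the matrix of bracketing with $\sum y_I\varrho^{|I|}L_I$ at $\Theta_{ty}(x^\circ)$. As $\eta\to0$, $m(1)$ converges smoothly, for bounded $y$, to the invertible matrix $\int_0^1e^{-t\,\mathrm{ad}\,y}dt$. Hence there are fields $\tilde L_i$ in the variable $y$ which $y\mapsto\Theta_y(x^\circ)$ carries to $\varrho L_i$. They converge smoothly to the left-invariant generators $\bar L_i$ of the group $\exp\mathfrak n$.

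By the chain rule, the representation of $x$ persists if

$$dy=\varrho^{-1}\sum_i\tilde L_i\circ d\hat W^i$$

and $x^\circ$ follows the drift pulled back by $\Theta_y$. This is the motion of $x^\circ$ stated in (b). It remains to keep $y$ bounded.

Let $D$ be the Carnot–Carathéodory distance from $0$ for the $\bar L_i$. It is continuous and proper, and it is attained by curves. We use the inf-convolution (Lasry and Lions 1986)

$$D_\gamma(y)=\min_{y'}\{D(y')+|y-y'|^2/\gamma\}.$$

For a minimiser, $|y-y'|^2/\gamma\le D(y)-D(y')\to0$ as $\gamma\to0$, uniformly on $\{D\le3\}$. If $D(y)\ge1/2$ then $y'\ne0$, and $D$ decreases at unit rate along a shortest curve from $y'$ to $0$. Minimality forces the covector $2(y-y')/\gamma$ to have norm at least $1$ on the frame $\bar L_i(y')$. For small $\gamma$ its norm on $\bar L_i(y)$ is then at least $1/2$. By compactness the latter norm is at least $1/4$ for near-minimisers.

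Restricting $y'$ to a fine finite net gives smooth functions $\chi_j$ and a number $\kappa\in(0,0.1)$ with the following properties. The minimum $\chi=\min_j\chi_j$ is proper, $\chi(0)<1$, and

$$\bar L\chi_j\ne0\quad\text{on }K_j=\{1\le\chi\le2,\ \chi_j\le\chi+\kappa\}.$$

For small $\eta$ the same holds for $\tilde L$, uniformly.

Put $b'=b/\varrho$ and $\theta'=\theta/\varrho^2$. Near $K_j$ solve, by characteristics,

$$\partial\Psi_j/\partial b'_1=-|\tilde L\Psi_j|,\qquad\Psi_j=\chi_j\ \text{ at }b'_1=0 .$$

For large $C_0$ the solution exists for $|b'|\le1/C_0$ and is within $\kappa/3$ of $\chi_j$. It is null, and its drift in the time $\theta'$ is less than a constant $C$ for every $O$. Enlarge $C_0$ so that $C\theta'\le0.1$.

Let $U$ be the least $\Psi_j$ among those with $y\in K_j$. A minimising index has $\chi_j\le\chi+2\kappa/3$, so $U$ is continuous on $\{1<\chi<2\}$. Define

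$$\mathcal T=\{\chi<1.2\}\cup\{1<\chi<2,\ U-C\theta'<1.5\}.$$

Use $O=I$ while $\chi<1.2$. Otherwise apply Lemma 1 to $\Psi_j-C\theta'$ for a minimising $j$. Then $U-C\theta'$ cannot exceed its value at the start of that application, and the point remains in $\mathcal T$. □

The admissible values of $y$ for a given $x$ form an open set. We may therefore take the first rational one, with $x^\circ=\Theta_{-y}(x)$, so the choice is measurable.

### 5.2 Construction of the Guard

**Theorem 3** *Under (C₀) and (C₁), $\delta$-guards exist in setting (B) for every $\delta\in(0,1)$.*

*Proof* Choose $M_0$ and a ball $\mathbb B_0$ such that, with probability above $1-\delta/4$, we have $|B|<M_0$ and the solution driven by $B$ stays in $\mathbb B_0$. Let $\mathbb B$ be the concentric ball with radius larger by $3$. We choose $\varepsilon$ small, and then $\eta$ small.

*Step 1: the local error.* For $g=(e,z)$ let $\mathrm{Exp}_g$ be the time-one flow of

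$$\eta\sum_ie_i\sigma_i+\eta^2\sum_{i<j}z_{ij}[\sigma_i,\sigma_j].$$

Call $g$ *moderate* if $|e|\le\Lambda$ and $|z|\le C\Gamma$, for a large fixed $C$. For moderate elements, Taylor expansion gives

$$\mathrm{Exp}_{gg'}=\mathrm{Exp}_{g'}\circ\mathrm{Exp}_g+O(\eta^{7/3}\Lambda).\tag{7}$$

Let $X_k,g_k$ be the values at the start of step $k$. Define

$$E=\eta^{-7/3}\big(X-\mathrm{Exp}_{\mathbf w}X_k-\eta^2\theta\,\alpha(X_k)\big).$$

The state is $(\theta,b,g,\mathbf w,E)$, with $X_k,g_k$ as parameters.

The difference $\sigma_i(\mathrm{Exp}_{\mathbf w}X_k)-\eta^{-1}L_i\mathrm{Exp}_{\mathbf w}X_k$ is a smooth function of $X_k$ and of the unscaled increment $(\eta\mathbf w_1,\eta^2\mathbf w_2)$. It is $O(|\eta\mathbf w_1|^2+|\eta^2\mathbf w_2|)$, which is $O(\eta^{4/3})$ for moderate $\mathbf w$. It follows that $L_iE$ and the drift of $E$ are bounded, with all derivatives in the state coordinates, when $\mathbf w$ is moderate and $|E|\le\eta^{-1/3}$.

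*Step 2: a penalty.* For $M$ a large power of $\Lambda$, put

$$H=(1-\theta)\exp\big(\langle E\rangle/M-\sqrt\Lambda\big).$$

Apply Lemma 2 to $\varphi=V+H$ and $\xi=-RV/|RV|$. The compact set is given by $b=0$, $0\le\theta\le1/2$, $\Lambda\le V\le6\Lambda$, $H\le12\Lambda$, $\mathbf w$ moderate and $X_k\in\bar{\mathbb B}$. We may take for $\Lambda_*$ a power of $\Lambda$ that does not depend on $M$.

Since $V$ is null and $RH=0$, we have $|\mu|_2\le\Lambda^CH/M$. Also $H$ varies by a bounded factor on the curves of that lemma. We obtain a null function

$$\Psi=V+H+q,\qquad|q|_2\le\Lambda^CH/M,\qquad q=0\ \text{ at }b=0,$$

where $C$ does not depend on $M$.

Changing the matrix of Proposition 2 by at most $\Lambda^CH/M$ cancels the martingale part of $\Psi$. Since $\partial_\theta H\le-H$, the resulting drift is less than $-H+\Lambda^CH/M$. Fix $M$ so that this is negative and $|q|\le H/2$.

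Next take $r=\Lambda^{-C_1}$ with $C_1$ large. Take equal steps of rescaled length $h\in[r^2/(2\Lambda),r^2/\Lambda]$. Good inputs will have $|b|<r$, and area increment less than $r^2$, throughout every step.

Put $g^*=\mathbf b\,g\,\mathbf w^{-1}$, which starts the step at $g_k$. Suppose that $V(g)<6\Lambda$ so far. By Eq. 6, the two components of $g^*$ move with speeds at most $\eta^{6/5}$ and $3\varepsilon$. Hence $\mathbf w$ is moderate and

$$|g-g_k\mathbf w|\le C\Lambda r.\tag{8}$$

*Step 3: safe states.* Put $\kappa=3e^{-\sqrt\Lambda}$. The number of steps times $\kappa$ tends to zero. A state is safe in step $k$ if one of the following holds.

- (i) $\Lambda<V(g)<6\Lambda$, $H<12\Lambda$ and $\Psi<4\Lambda+(k+1)\kappa$.
- (ii) $x=\Theta_y(x^\circ)$ for some $(\theta,b,y,x^\circ)\in\mathcal T$ with $V(g_k\mathbf w^\circ)<3\Lambda$ and $|E(x^\circ)|<M\Lambda+\theta$.

Both conditions are open.

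In case (i), $V+H/2<4\Lambda+(k+1)\kappa$. Hence $H<10\Lambda$ and $|E|<M\Lambda$.

In case (ii), $\mathbf w$ is $\mathbf w^\circ$ multiplied by an element of size $O(r)$. Equation 8 and the choice of $C_1$ give $V(g)<4\Lambda$. Brackets of length at least three contribute $O(\eta^3)$ to $\Theta_y$, so Eq. 7 gives $|E(x)-E(x^\circ)|\le C\Lambda$.

Thus every safe state satisfies

$$V(g)<4\Lambda+(k+1)\kappa,\qquad|E|\le2M\Lambda.\tag{9}$$

We now keep the state safe. In case (ii), use Lemma 4 for the rest of the step. Then $\mathbf w^\circ$ is constant and $E(x^\circ)$ moves at speed $O(\eta^{2/3}\Lambda)<1$, so (ii) persists. In case (i), apply Lemma 1 to $\Psi$ as long as $V>2\Lambda$. If $V\le2\Lambda$, then Eq. 8 shows that (ii) holds with $y=0$, and we switch to it.

At the start of the next step, $E=0$ and $H<\kappa$. By Eq. 9 the state satisfies (i) if $V>2\Lambda$, and it satisfies (ii) otherwise. The initial state satisfies (ii). Step 4 will show that a safe history keeps $X$ well inside $\mathbb B$, as these arguments require.

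*Step 4: accuracy.* With $\mathbf b$ the increment over step $k$, put

$$\Phi_k(x)=\mathrm{Exp}_{\mathbf b}\,x+\eta^2h\,\alpha(x),\qquad\tilde X_k=\mathrm{Exp}_{g_k^{-1}}X_k .$$

At the end of the step, $\mathbf w\,g_{k+1}^{-1}=(g^*)^{-1}\mathbf b$. Equations 7 and 9 and the speed bounds on $g^*$ give

$$|\tilde X_{k+1}-\Phi_k(\tilde X_k)|\le C_*\varepsilon\,\eta^2h.\tag{10}$$

Here $C_*$ depends only on the cut-off coefficients. The terms of order $\eta^{11/5}h$ and $\eta^{7/3}\Lambda^C$ have been absorbed, since $h$ is a negative power of $\Lambda$ up to a bounded factor.

Let $Y_0=x_0$ and $Y_{k+1}=\Phi_k(Y_k)$, and interpolate using the partial increments. Call an input good if, besides the increment bounds of Step 2,

- $|B|<M_0$, and $Y$ stays at distance less than $1$ from $\mathbb B_0$;
- every sequence that starts within $\varepsilon$ of $x_0$ and satisfies Eq. 10 stays at distance less than $\delta/2$ from $(Y_k)$.

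This is an open condition. Take $\bar\pi=(\mathbf B,Y)$. For a safe history, $X$ is within $o(1)$ of $\tilde X_k$ during step $k$. With Lemma 3(a), this gives $\|\pi-\bar\pi\|_t\le\delta$ when $\varepsilon<\delta/8$. Inductively, it also keeps $X$ well inside $\mathbb B$.

*Step 5: probabilities.* The increment bounds fail with probability at most $\eta^{-2}\Lambda^Ce^{-c\Lambda}$, which tends to zero.

Let $\phi_{s,t}$ be the flow of the cut-off equation driven by $B$. There is an a.s. finite random variable $\mathcal K$ such that all the $\phi_{s,t}$ are $\mathcal K$-Lipschitz, and each differs from the one-step map on $[s,t]$ by at most $\mathcal K(t-s)^{4/3}$, uniformly in the starting point. These are the standard flow and step-two Euler estimates for the Brownian rough path (Friz and Victoir 2010, Chapters 10, 11 and 17).

By telescoping, each sequence in the definition of a good input stays within $\mathcal K((C_*+1)\varepsilon+o(1))$ of the true orbit. So does $Y$. For small $\varepsilon$, and then small $\eta$, inputs are therefore good with probability above $1-\delta/2$.

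For the identity gauge, the same estimate gives $|E|\le\mathcal K\eta^{1/3}$. With Lemma 3(b) and Eq. 8, it shows that, outside an event of vanishing probability, a good input has (ii) with $y=0$ throughout. □

*Proof of Theorem 1* By Theorem 2 and Proposition 1 there is a Brownian motion $B'=\int O'\,dB$ such that $\mathbf B'$ is continuous in $B$ on a set of full measure. Apply Theorem 3 and Proposition 1 to $B'$. This gives $W=\int O''\,dB'$ such that $(\mathbf W,X)$ is continuous in $\mathbf B'$ on a set of full measure.

The gauge $O''O'$ has the required continuity. Each factor can be chosen to alter the path with probability at most $\delta/2$. For a countable analytic family, let the $m$th output contain the first $m$ equations. Their joint equation is again analytic, so it satisfies (C₁). □

## 6 Discussion

We have shown that, under (C₀) and (C₁), the discontinuity of the Itô map depends on the choice of driving noise, and that an adapted change of that noise on an event of arbitrarily small probability removes it off a null set. Lusin's theorem gives continuity only after discarding a set of positive measure, and for Lévy's area that set meets every layer.

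By Corollary 1, any event for $X$ whose boundary is null is decided by a.s. finitely many layered bridges. This includes staying between two boundaries, or within a multivariate domain, whenever touching without crossing has probability zero. Time-inhomogeneous equations with $\sigma_i$ analytic in $(t,x)$ are covered by adding time as a coordinate.

The construction is not an efficient algorithm. The barrier uses at least of order $1/\varepsilon$ logarithmic scales to reach accuracy $\varepsilon$. This suggests a logarithmic modulus of continuity for Lévy's area, but we have proved neither an upper nor a lower bound. Condition (C₁) enters only in Lemma 4, and we do not know whether it can be dropped for smooth coefficients. We also leave open whether continuity can hold at every continuous path.
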